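# TESTING SECOND-ORDER MULTIDIMENSIONAL ICA WITHOUT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask what a loss of identifiability does to the *minimum value* of the Kullback-Leibler contrast for joint block diagonalization (JBD). This value is the likelihood-ratio statistic for the hypothesis that piecewise-stationary Gaussian data consist of independent components of given dimensions. Its classical chi-square limit presupposes identifiability, which is a property of the unobserved sources. We prove that the chi-square law is a stochastic upper bound for all source covariances, identifiable or not, up to a finite-sample error that depends only on the dimension and the sample sizes. The bound is asymptotically attained if and only if the JBD is unique. The reason is geometric: the set of jointly block diagonalizable families has zero mean curvature. We also give a uniformly valid test that needs only an eigenvalue computation.

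***Index Terms***— Joint block diagonalization, multidimensional ICA, likelihood-ratio test, weak identifiability, minimal submanifolds

## 1. INTRODUCTION

This paper concerns the goodness of fit of second-order multidimensional ICA (MICA). We show that the model can be tested at a controlled level without knowing whether it is identifiable.

For piecewise-stationary Gaussian data, maximum-likelihood separation amounts to minimizing a JBD contrast [1, 2, 3]. Lahat, Cardoso and Messer [1] determined when the Hessian of this contrast is singular. Later work gave uniqueness criteria for general matrix sets [4], recovery of the block pattern under small noise [5], and finite-sample rates for sufficiently separated one-dimensional sources [6]. Related tests of simultaneous diagonalizability [7, 8] rest on limits taken at a fixed parameter. Someone who is still testing the model, however, cannot know how far the sources are from the singular set of [1].

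Near that set, Wilks' theorem does not apply. In general the chi-square approximation can then err in either direction, and at a cusp it rejects too often [9]. One-sided bounds are known for rank hypotheses [10, 11], where the statistic is an explicit function of eigenvalues. These are the closest results known to us. Joint diagonalizability of $2\times2$ matrices is a rank hypothesis, but the general JBD contrast has no closed-form minimum.

Our approach is to show that the minimal contrast obeys nearly the same differential inequalities as the squared distance to a linear subspace. Two ideas are borrowed from geometry. Reflection symmetries force zero mean curvature, as for determinantal varieties [12]. Zero mean curvature in turn controls the Laplacian of the distance function, and hence the distance of a Brownian motion from a submanifold [13, 14]. The model is set up in Sec. 2. In Sec. 3 we derive the inequalities and state three theorems, which are discussed in Sec. 4.

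## 2. PROBLEM FORMULATION

We observe $T$ independent zero-mean Gaussian vectors in $\mathbb R^m$, grouped into $Q\ge3$ domains. Domain $q$ has $n_q\ge m$ samples, covariance $R_q$ and sample covariance $\overline R_q$. We write $N=\min_qn_q$ and $\langle M\rangle=\frac1T\sum_qn_qM_q$. The transpose is $\dagger$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *family* is a $Q$-tuple $R=(R_q)$ of positive-definite matrices. Operations on tuples act domain by domain.

Fix a pattern $m_1+\dots+m_n=m$ with $n\ge2$, and put

$$p=\sum_{i<j}m_im_j,\qquad \nu=(Q-2)p,\qquad d_0=\tfrac12Qm(m+1),\qquad d=d_0-\nu .$$

A *split* $P$ consists of oblique projections $P_1,\dots,P_n$ of ranks $m_i$, with $\sum_iP_i=I$ and $P_iP_j=0$ for $i\ne j$. It is a split *of* the family $D$ if $P_iD_q=D_qP_i^\dagger$ for all $i,q$. This means that, in coordinates adapted to $P$, each $D_q$ is block diagonal, with blocks $D_{q,i}$.

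The MICA model $\mathcal M$ is the set of families that have a split. The blocks may be reducible. We call the JBD *unique* if there is only one split, up to order. The set $\mathcal M$ is semi-algebraic. It is also closed in the set of families: the $P_i$ are orthogonal projections for the inner product $D_1^{-1}$, so they stay bounded along convergent sequences.

Our object of study is

$$S(R)=\min_{D\in\mathcal M}\sum_qn_q\big[\operatorname{tr}(D_q^{-1}R_q)-\log\det(D_q^{-1}R_q)-m\big].\tag{1}$$

The minimum exists because the sublevel sets are compact. For a given split, the unique best fit is $D_q=\sum_iP_iR_qP_i^\dagger$. Hence

$$\widehat S\triangleq S(\overline R)=2T\min_AC(A),$$

where $C$ is the contrast of [1, Eq. (3)]. This is the likelihood-ratio statistic for the hypothesis $R\in\mathcal M$.

Let $P$ be a split of $D$. On the $2p$-dimensional space of matrices $G$ with zero diagonal blocks, define

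$$\mathcal J(G)=(GD_q+D_qG^\dagger)_q .$$

Its $(i,j)$ block is $G_{ij}D_{q,j}+D_{q,i}G_{ji}^\dagger$. After whitening, this block has the Gram matrix

$$\begin{bmatrix}\langle D_j\otimes D_i^{-1}\rangle&I\\ I&\langle D_j^{-1}\otimes D_i\rangle\end{bmatrix}.\tag{2}$$

By [1, Theorem 1], for two JBD-irreducible blocks, (2) is singular only if they are *equivalent*, that is, $D_{q,j}=MD_{q,i}M^\dagger$ for all $q$ and one invertible $M$.

We call $(P,D)$ *regular* if $\mathcal J$ is injective. Near $G=0$, the map $G\mapsto e^GPe^{-G}$ is a chart of the manifold of splits, and

$$\mathcal J(G)=0\ \Longrightarrow\ e^GD_q(e^{G})^\dagger=D_q\ \ \forall q\ \Longrightarrow\ e^GPe^{-G}\text{ is a split of }D.\tag{3}$$

## 3. DISTRIBUTION OF $\widehat S$

We begin with the local behaviour of $S$. Give tuples the inner product $(X,Y)=\frac12\sum_qn_q\operatorname{tr}(X_qY_q^\dagger)$, with norm $|\cdot|$. Let $H$ be a standard normal vector in the $d_0$-dimensional space of symmetric tuples. The entries of $H_q$ then have variance $1/n_q$ off the diagonal and $2/n_q$ on it. Whenever

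$$f(R+tR^{1/2}HR^{1/2})=f(R)+tf_1+t^2f_2+o(t^2),$$

we set $|\nabla f|^2=\mathbb Ef_1^2$ and $\mathcal Lf=\mathbb Ef_2$. The law of $H$ is orthogonally invariant, so these quantities are unchanged by a separate change of basis in each domain.

By (1), $S+\sum_qn_q\log\det R_q$ is a minimum of affine functions, hence concave. Thus $S$ has such an expansion almost everywhere, by (A1) in Appendix A.

Let $(P,D)$ attain (1) at $R$. Use adapted coordinates, and whiten domain $q$ by $D_q^{-1/2}$. Then $R$ becomes $\Gamma=I+E$, where $E$ has zero diagonal blocks. If $c_{qa}$ are the eigenvalues of $\Gamma_q$, then

$$S=\sum_{q,a}n_q\psi(c_{qa}),\qquad\psi(c)=c-1-\log c.\tag{4}$$

Take a symmetric block-diagonal tuple $B$ and a matrix $G$ as above, and put $G_q=D_q^{-1/2}GD_q^{1/2}$. For small $t$, the matrices

$$(I-tG_q)^\dagger(I-tB_q)(I-tG_q)=I-tX_q+t^2Y_q+O(t^3)$$

are the whitened inverses of a member of $\mathcal M$. Here

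$$X_q=B_q+G_q+G_q^\dagger,\qquad Y_q=G_q^\dagger G_q+G_q^\dagger B_q+B_qG_q .$$

Using this member in (1) shows that the value of $S$ at the whitened point $\Gamma+t\Gamma^{1/2}H\Gamma^{1/2}$ is at most

$$S+2t(E,H-X)+t^2\Big[2(E,Y)+|X|^2+|H|^2-2(X,\Gamma^{1/2}H\Gamma^{1/2})\Big]+O(t^3).\tag{5}$$

Let $\mathcal X$ be the space of all tuples $X$ obtained in this way. Taking $H=0$ in (5) gives the stationarity condition $E\perp\mathcal X$. At a regular minimizer, $(B,G)\mapsto X$ is injective and $\dim\mathcal X=d$. Appendix B shows that this is the typical case.

**Lemma 1.** *For almost every family $R$, every minimizer $(P,D)$ of (1) is regular.*

The squared distance $f$ to a subspace of codimension $\nu$ in Euclidean space satisfies $\frac12\Delta f=\nu$ and $\frac12|\nabla f|=\sqrt f$. The next lemma is the analogue for $S$.

**Lemma 2.** *Almost everywhere,*

$$\mathcal LS\le\nu+\frac mNS,\qquad\Big|\tfrac12|\nabla S|-\sqrt S\Big|\le\frac S{\sqrt N}.\tag{6}$$

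*Proof.* Consider a point where $S$ has a second-order expansion and the minimizer is regular. In (5), let $X$ be the orthogonal projection of $H$ onto $\mathcal X$. This determines $B$ and $G$ linearly.

Conjugation by any sign matrix $\operatorname{bdiag}(\pm I_{m_1},\dots,\pm I_{m_n})$ preserves $\mathcal X$ and the law of $H$. It conjugates $B$, $G$, $X$ and $Y$ accordingly. So $\mathbb EY_q$ and $\mathbb EX_q^2$ commute with every sign matrix, and are block diagonal. Therefore

$$\mathbb E(E,Y)=0,\qquad\mathbb E(\Gamma,X^2)=\mathbb E|X|^2=d.\tag{7}$$

The tuple $H-X$ is centred and independent of $X$. Writing $[\cdot,\cdot]$ for the commutator, we obtain

$$-2\mathbb E(X,\Gamma^{1/2}H\Gamma^{1/2})=\mathbb E\big|[\Gamma^{1/2},X]\big|^2-2\mathbb E(\Gamma,X^2)\le\mathbb E\big|[\Gamma^{1/2},H]\big|^2-2d .$$

Since (5) is an upper bound with equality at $t=0$,

$$\mathcal LS\le d_0-d+\sum_q\sum_{a<b}(\sqrt{c_{qa}}-\sqrt{c_{qb}})^2\le\nu+m\sum_{q,a}(\sqrt{c_{qa}}-1)^2 .$$

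The first claim follows from (4), because $\psi(c)-(\sqrt c-1)^2=2\psi(\sqrt c)\ge0$.

The linear term of (5) is $2(E,H)$, so $\frac12|\nabla S|=|E|$. The number $\sqrt{2\psi(c)}$ lies between $|c-1|$ and $|\log c|$, and these two differ by $\psi(c)$. By the triangle inequality,

$$\big||E|-\sqrt S\big|\le\Big(\tfrac12\sum_{q,a}n_q\psi(c_{qa})^2\Big)^{1/2}\le S/\sqrt N.\qquad\square$$

When (2) is nearly singular, $G$ and $Y$ are arbitrarily large. The first identity in (7), which expresses zero mean curvature, cancels their contribution exactly. This is why no identifiability margin appears in (6), or in the following main result, which is proved in Appendix C. We write $\chi^2_\nu(\lambda)$ for the noncentral chi-square law.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every pattern, every true family $R$ and every $x\ge0$, with $\lambda=S(R)$,*

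$$\Pr(\widehat S>x)\le\Pr\big(\chi^2_\nu(\lambda)>x\big)+K\Big(\frac{Qm^3+\lambda}N\Big)^{1/4}.\tag{8}$$

*In particular,*

$$\sup_{R\in\mathcal M}\Pr(\widehat S>x)\le\Pr(\chi^2_\nu>x)+K(Qm^3/N)^{1/4}.$$

The case of equality characterizes identifiability. The proof is in Appendix D.

**Theorem 2.** *Fix $R\in\mathcal M$, and let $T\to\infty$ with all $n_q/T$ fixed.*

1. *If the JBD of $R$ is unique, then $\widehat S\to\chi^2_\nu$ in distribution.*
2. *Otherwise, $\lim\Pr(\widehat S>x)<\Pr(\chi^2_\nu>x)$ for every $x>0$.*

Part 1 is Wilks' theorem, and part 2 is the new assertion.

Both theorems concern the global minimum of the contrast, which an iterative algorithm may miss. We therefore add a statistic that needs no such minimization. With $\mathcal T_{m,m}$ the commutation matrix, consider

$$\langle\overline R\otimes\overline R^{-1}\rangle\,v=\mu\,\mathcal T_{m,m}\,v.\tag{9}$$

The two sides are the ingredients of the matrix $\mathcal H$ of [1], evaluated on the unseparated mixtures. The eigenvalues are real. Let $\mu_1\le\mu_2\le\cdots$ be the positive ones, and define

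$$\widetilde S=\tfrac12T\,(\min_im_i)\sum_{k=1}^n(\mu_k-1).$$

**Theorem 3.** *For fixed $Q$, a fixed pattern and $x>0$,*

$$\limsup_{N\to\infty}\ \sup_{R\in\mathcal M}\Pr(\widetilde S>x)\le\Pr(\chi^2_\nu>x).$$

*If all $m_i$ are equal and the true blocks are irreducible and pairwise inequivalent, then $\widetilde S-\widehat S\to0$ in probability in the setting of Theorem 2.*

The proof is in Appendix E.

## 4. DISCUSSION

Consider the test that rejects when $\widehat S$ exceeds the $1-\alpha$ quantile of $\chi^2_\nu$. By Theorem 1, its size is at most $\alpha+o(1)$ whenever $Qm^3/N\to0$. This covers reducible blocks, equivalent blocks, blocks that approach equivalence at any rate, and arbitrarily ill-conditioned covariances.

No smaller critical value is asymptotically valid, by Theorem 2, because every pattern admits a unique JBD. For instance, take $R_1=I$, $R_2$ diagonal with distinct entries, and the remaining matrices block diagonal with no zero entry inside the blocks.

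The test also bounds the number of components. The largest number of blocks among the patterns that are not rejected is an upper confidence bound for that number, uniformly over all families. No multiplicity correction is needed, since only the finest true pattern has to survive.

As an example of strict inequality, take two one-dimensional sources with proportional variances. This is the simplest case of the counter-example in [1, Sec. 4]. Normalized to unit trace, $2\times2$ covariances are points of a disc, and they are jointly diagonalizable exactly when these points are collinear. The limit of $\widehat S$ is thus the residual of an orthogonal line fit to pure noise. This is the smaller eigenvalue of a standard $2\times2$ Wishart matrix with $Q-1$ degrees of freedom. For $Q=3$ its mean is $2-\pi/2\approx0.43$, against $1$ in the identifiable case. Here the domination follows from eigenvalue interlacing, as for the rank tests of [10, 11]. Theorem 1 extends it to every dimension and pattern.

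We have not computed $K$, and we do not claim that the exponent $1/4$ or the condition $Qm^3/N\to0$ is optimal. The proof assumes Gaussian data. The statistic $\widetilde S$ comes from a relaxation, so outside the case in Theorem 3 it may have less power than $\widehat S$.

## A. CONVEXITY, DIMENSION AND CHI-SQUARE PROPERTIES

The proofs use the following known facts. From here on, $K$ denotes absolute constants.

**(A1)** A concave function has a second-order expansion almost everywhere. Its distributional Hessian is the sum of this pointwise Hessian and a negative-semidefinite singular measure [15, Ch. 6].

**(A2)** If a semi-algebraic map from one semi-algebraic set onto another has all fibres of dimension $k$, then the dimensions of the two sets differ by $k$. For any semi-algebraic map, the set of points whose fibre has a given dimension is semi-algebraic [16, Ch. 4].

**(A3)** A semi-algebraic set $\mathcal M$ is Chernoff regular at each of its points $R$. That is, $\sqrt T(\mathcal M-R)$ converges as a set to a closed cone, the tangent cone [9].

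**(A4)** The law $\chi^2_\nu(\lambda)$ is a mixture of the laws $\chi^2_{\nu+2j}$, with $j$ Poisson of mean $\lambda/2$ [17]. Consequently, its square root has a density bounded by $1$. Also, for $x>0$, the function $F_x(\lambda)=\Pr(\chi^2_\nu(\lambda)>x)$ is entire, with $F_x'>0$ on $[0,\infty)$.

**(A5)** A standard $m\times m$ Wishart matrix with $k\ge m$ degrees of freedom is $LL^\dagger$, with $L$ lower triangular and with independent entries. These are $\chi_{k-a+1}$ at position $(a,a)$ and standard normal below the diagonal [17].

**(A6)** A standardized sum of $k$ i.i.d. variables with a finite fourth moment is within quadratic Wasserstein distance $O(k^{-1/2})$ of a standard normal $Z$ [18]. Since $2\sqrt k(\chi_k-\sqrt k)=\chi_k^2-k-(\chi_k-\sqrt k)^2$, there is a coupling with $\mathbb E(\chi_k-\sqrt k-Z/\sqrt2)^2\le K/k$.

## B. REGULARITY OF THE MINIMIZER

For $k\ge1$, let $\Sigma_k$ be the set of pairs $(P,R)$ such that, with $D_q=\sum_iP_iR_qP_i^\dagger$, the map $\mathcal J$ has nullity $k$ and $E\perp\mathcal X$. The last condition reads $\sum_qn_q\operatorname{tr}(R_qD_q^{-1}G)=0$ for all $G$ with zero diagonal blocks. So $\Sigma_k$ is semi-algebraic. We count its dimension.

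- The split $P$ has $2p$ dimensions.
- Given $P$, the block-diagonal families have $d_0-Qp$ dimensions. Those with $k\ge1$ lie in a proper algebraic subset, since $\mathcal J$ is injective when $D_1=I$ and $D_2$ is diagonal with distinct entries.
- Given $P$ and $D$, stationarity imposes $2p-k$ independent linear conditions on the $Qp$ free entries of $E$.

Hence $\dim\Sigma_k\le d_0-1+k$.

Suppose that a global minimizer $(P,D)$ at $R$ has nullity $k$. For $G\in\ker\mathcal J$, (3) shows that $e^GPe^{-G}$ is a split of the same $D$. It has the same nullity, since $e^G$ fixes $D$. As $D$ is globally optimal, it is also the best fit for this split, and stationarity holds there too. The fibre of $\Sigma_k$ over $R$ therefore has dimension at least $k$. By (A2), all such $R$ lie in a set of dimension at most $d_0-1$. This proves Lemma 1. $\square$

## C. THE UNIFORM BOUND

Put $\epsilon^2=(Qm^3+\lambda)/N$. We may assume that $\epsilon\le\frac12$. Let $\kappa=\sqrt\epsilon$ and

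$$\varphi(r)=\min\{1,\max\{0,\,1+(r-\sqrt x)/\kappa\}\}.$$

We first prove the bound for a diffusion, and then couple the diffusion with the data.

**The diffusion.** Let $H(\tau)$ be a standard Brownian motion in the symmetric tuples. Solve the linear Itô equations

$$dL_q=\tfrac12L_q\,dH_q-\omega_qL_q\,d\tau,\qquad L_q(0)=I,\qquad\omega_q=\frac{m+1}{8n_q}.$$

The solutions stay invertible. Since $dH_q\,dH_q=8\omega_qI\,d\tau$, the tuple $W=LL^\dagger$ satisfies $dW=L\,dH\,L^\dagger$. Thus $R^{1/2}W(\tau)R^{1/2}$ is an elliptic diffusion with generator $\mathcal L$, started at $R$. It has a density for $\tau>0$. Let $S_\tau$ be the value of $S$ along it.

Let $u(\tau,s)$ be smooth, with $u_s\ge0$. For the process stopped on leaving a compact set,

$$\mathbb Eu(\tau,S_\tau)\le u(0,\lambda)+\mathbb E\int_0^\tau\Big(u_\tau+u_s\mathcal LS+\tfrac12u_{ss}|\nabla S|^2\Big).\tag{10}$$

To see this, apply Itô's formula to mollifications $S^\delta$ of $S$. On compact sets they converge uniformly, and their gradients converge boundedly almost everywhere. By (A1), $\mathcal LS^\delta$ is bounded above, and $\limsup\mathcal LS^\delta\le\mathcal LS$ almost everywhere. Fatou's lemma gives (10).

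Taking $u=e^{-m\tau/N}s$ and using (6), we obtain

$$\mathbb ES_\tau\le e^{m/N}(\lambda+\nu)\le KN\epsilon^2,\qquad0\le\tau\le1.\tag{11}$$

**Comparison with the flat case.** Let $Z$ be standard normal in $\mathbb R^\nu$, and define

$$u(\tau,\|y\|^2)=\mathbb E\varphi\big(\|y+\sqrt{1-\tau}\,Z\|\big).$$

By (A4), $u$ is smooth for $\tau<1$ and nondecreasing in $s$. The heat equation gives $u_\tau+\nu u_s+2su_{ss}=0$.

The function $\varphi$ is $1/\kappa$-Lipschitz. Hence $v(r)=u(\tau,r^2)$ satisfies $|v'|\le1/\kappa$ and $|v''|\le1/(\kappa\sqrt{1-\tau})$, with $v'(0)=0$. It follows that

$$2\sqrt s\,u_s\le\frac1\kappa,\qquad|4su_{ss}|=\Big|v''-\frac{v'}r\Big|\le\frac2{\kappa\sqrt{1-\tau}}.$$

By (6), the integrand in (10) is at most

$$\frac{m\sqrt S}{2\kappa N}+\frac{2\sqrt{S/N}+S/N}{\kappa\sqrt{1-\tau}}.$$

Since $u$ is bounded, we can remove the stopping and let $\tau\to1$. With (11) and (A4), this gives

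$$\mathbb E\varphi(\sqrt{S_1})\le u(0,\lambda)+K\epsilon/\kappa\le\Pr(\chi^2_\nu(\lambda)>x)+\kappa+K\epsilon/\kappa.\tag{12}$$

**Coupling with the data.** Write $H=H(1)$, $W=W(1)$ and $\overline W=R^{-1/2}\overline RR^{-1/2}$. We claim that $W_q$ and $\overline W_q$ can each be realized as $(I+J+V)(I+J+V)^\dagger$, where

$$J+J^\dagger=H_q,\qquad\|J\|\le\|H_q\|,\qquad\mathbb E\|JJ^\dagger\|^2+\mathbb E\|V\|^2\le Km^3/n_q^2.\tag{13}$$

For $W_q$, take $J=H_q/2$ and

$$V=\tfrac12\int_0^1(L_q-I)\,dH_q-\omega_q\int_0^1L_q\,d\tau .$$

We have $\mathbb EL_qL_q^\dagger=I$ and $\mathbb EL_q=e^{-\omega_q\tau}I$, so $\mathbb E\|L_q-I\|^2\le2m\omega_q$. The bound on $V$ follows from the Itô isometry.

For $\overline W_q$, use (A5) with $J$ lower triangular, and couple the diagonal by (A6), independently across entries and domains. Then $V$ is diagonal, and each entry has second moment at most $Km^2/n_q^2$.

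In both cases, the diagonal entries of $JJ^\dagger$ have second moment at most $Km^2/n_q^2$, and the other entries at most $Km/n_q^2$. This proves (13).

Outside an event of probability $K\epsilon^2$, all the norms $\|H_q\|$ and $\|V\|$ are at most $1/10$. Then $W_q,\overline W_q\succeq I/2$, and each differs from $I+H_q$ by at most $\|JJ^\dagger\|+3\|V\|$. By (13), $\rho=|W-\overline W|$ has second moment at most $K\epsilon^2$ on this event. By Markov's inequality and (11), discarding a further probability $K\epsilon^2$ ensures that $\rho\le1$ and $S_1\le N$.

By (6), the continuous function $h=\sqrt N\log(1+\sqrt{S/N})$ has $|\nabla h|\le1$ almost everywhere on $\{h>0\}$, where it is locally Lipschitz. It is therefore $K$-Lipschitz for $|\cdot|$ on the convex set $\{W_q\succeq I/2\ \forall q\}$. On the retained event, this gives $\sqrt{\widehat S}\le\sqrt{S_1}+K\rho$. Consequently,

$$\Pr(\widehat S>x)\le\mathbb E\varphi\big(\sqrt{\widehat S}\big)\le\mathbb E\varphi(\sqrt{S_1})+K\epsilon/\kappa+K\epsilon^2 .$$

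Combining this with (12) and $\kappa=\sqrt\epsilon$ proves Theorem 1. $\square$

## D. THE CASE OF EQUALITY

Let $\mathcal K$ be the tangent cone of $\mathcal M$ at $R$. Let $g(y)$ be the squared distance from $y$ to $\mathcal K$, for the squared norm $\frac12\langle\|R^{-1/2}yR^{-1/2}\|^2\rangle$. Let $Z$ be standard normal for this norm. The quadratic expansion of (1) and (A3) give

$$S(R+y_T/\sqrt T)\to g(y)\quad\text{whenever }y_T\to y.\tag{14}$$

Hence $\widehat S\to g(Z)$ in distribution. This law has no atom at any $x>0$, because $g$ is homogeneous of degree two.

**Unique JBD.** Let $P$ be the split. By (3), $(P,R)$ is regular. As members of $\mathcal M$ tend to $R$, their splits stay bounded and can accumulate only at $P$, up to order. So near $R$, the set $\mathcal M$ is the image of a neighbourhood of $(0,R)$ under the immersion $(G,D)\mapsto e^GD(e^G)^\dagger$, with $D$ block diagonal. Thus $\mathcal K$ is a subspace of dimension $d$, and $g(Z)\sim\chi^2_\nu$.

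**Equality forces a flat cone.** Now let $R\in\mathcal M$ be arbitrary. Apply Theorem 1 to the true families $R+y/\sqrt T$. By (14),

$$\Pr(g(y+Z)>x)\le F_x(g(y))\quad\text{for all }y\text{ and all }x>0.\tag{15}$$

Let $Z'$ be an independent copy of $Z$. Using (15) first with $y=Z'$ and then with $y=0$, we get

$$\Pr(g(Z)>x)=\Pr(g(Z'+Z)>2x)\le\mathbb EF_{2x}(g(Z'))\le\mathbb EF_{2x}(\chi^2_\nu)=\Pr(\chi^2_\nu>x).$$

Suppose that the two ends agree for some $x>0$. Then $\Pr(g(y+Z)>2x)=F_{2x}(g(y))$ for almost every $y$, and by continuity for all $y$. The left side is a Gaussian convolution, so (A4) shows that $g$ is smooth.

A smooth function that is homogeneous of degree two is a quadratic form. Its zero set $\mathcal K$ is therefore a subspace. The assumed equality then forces $\dim\mathcal K=d$.

**A flat cone forces uniqueness.** Assume that $\mathcal K$ is a subspace and that the JBD is not unique. We show that $\dim\mathcal K>d$, which completes the proof.

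The cone $\mathcal K$ contains every symmetric tuple that is block diagonal for some split of $R$. It also contains every tuple $(GR_q+R_qG^\dagger)_q$.

Fix a split $P$, and cut its blocks into pieces that still block diagonalize $R$. For pieces $\alpha,\beta$ in different blocks, let $\mathcal K_{\alpha\beta}$ consist of the members of $\mathcal K$ supported on positions $(\alpha,\beta)$ and $(\beta,\alpha)$. The block-diagonal tuples account for $d-2p$ dimensions, and $\sum2m_\alpha m_\beta=2p$ over these unordered pairs. So it suffices to choose the pieces such that

$$\dim\mathcal K_{\alpha\beta}\ge2m_\alpha m_\beta\tag{16}$$

for all pairs, with at least one strict inequality. The map $\mathcal J$ decouples over the pairs, and (16) holds wherever it is injective.

*Case 1: $(P,R)$ is not regular.* Choose irreducible pieces. The map $\mathcal J$ fails to be injective on at least one pair. By [1, Theorem 1], every such pair is equivalent. For such a pair, of size $s$, choose bases in which the two sequences coincide.

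Congruence by $\frac1{\sqrt2}\left[\begin{smallmatrix}I&-I\\I&I\end{smallmatrix}\right]$ on this pair fixes $R$ and preserves $\mathcal M$, so it preserves $\mathcal K$. For symmetric $B$, it maps $\left[\begin{smallmatrix}B&0\\0&-B\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}0&B\\B&0\end{smallmatrix}\right]$. Hence $\mathcal K_{\alpha\beta}$ contains all tuples with symmetric $(\alpha,\beta)$ blocks. In addition, the range of $\mathcal J$ supplies an arbitrary $(\alpha,\beta)$ block in the first domain. Since $Q\ge3$,

$$\dim\mathcal K_{\alpha\beta}\ge\tfrac12Qs(s+1)+\tfrac12s(s-1)>2s^2 .$$

*Case 2: $(P,R)$ is regular.* Suppose that $UR_q=R_qU^\dagger$ for all $q$. For $i<j$, the matrix whose only nonzero blocks are $G_{ij}=U_{ij}$ and $G_{ji}=-U_{ji}$ lies in $\ker\mathcal J$. So $U$ is block diagonal.

In particular, a second split $P'$ commutes with $P$. Take as pieces the ranges of the nonzero products $P_iP'_l$. Then (16) holds for all pairs, by regularity. The two splits differ and both have $n$ blocks, so some block of $P'$ contains pieces $\alpha,\beta$ from different blocks of $P$. For this pair, $\dim\mathcal K_{\alpha\beta}=Qm_\alpha m_\beta>2m_\alpha m_\beta$. This proves Theorem 2. $\square$

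## E. THE EIGENVALUE STATISTIC

At $v=\operatorname{vec}U$, the two matrices in (9) define the quadratic forms $a(U)=\langle\|\overline R^{-1/2}U\overline R^{1/2}\|^2\rangle$ and $b(U)=\operatorname{tr}U^2$. Both are invariant under a common change of coordinates. The form $a$ is positive definite, and $b$ has $m(m+1)/2$ positive directions. Moreover,

$$a(U)-b(U)=\tfrac12\big\langle\|\overline R^{-1/2}(U\overline R-\overline RU^\dagger)\overline R^{-1/2}\|^2\big\rangle\ge0.\tag{17}$$

Up to transposition, the kernel of (17) is the null space used for JBD by Cai and Liu [4].

Let $P$ be an optimal split for $\overline R$, with eigenvalues $c_{qa}$ as in (4). The matrices $P_i/\sqrt{m_i}$ are orthonormal for $b$. The Courant-Fischer principle, applied to $b/a$, gives

$$\sum_{k\le n}(\mu_k-1)\le\sum_i\frac{a(P_i)-m_i}{m_i}.$$

Since $\sum_ia(P_i)=\langle\operatorname{tr}\Gamma^{-1}\rangle$ and $\operatorname{tr}\Gamma_q=m$, it follows that

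$$\widetilde S\le\tfrac12\sum_{q,a}n_q\,(c_{qa}+c_{qa}^{-1}-2).$$

If $\widehat S\le x$, then every $\psi(c_{qa})$ is at most $x/N$. Also, $(c+c^{-1}-2)/(2\psi(c))\to1$ as $c\to1$. On this event, therefore,

$$\widetilde S\le(1+o(1))\,\widehat S,\tag{18}$$

where the $o(1)$ depends only on $x/N$. Theorem 1 now gives the first claim.

For the second claim, work in source coordinates. By [1, Theorem 1], the true split $P$ is regular. By Case 2 of Appendix D, every solution of $UR_q=R_qU^\dagger$ is block diagonal. Each block of $U$ is self-adjoint for all the inner products $R_{q,i}^{-1}$, so its eigenspaces block diagonalize the $R_{q,i}$. By irreducibility, that block is scalar.

Hence the JBD is unique, and the population version of (9) has the eigenvalue $1$ with eigenspace $\operatorname{span}\{P_i\}$. This isolated spectral subspace depends smoothly on the family. So the sample eigenspace for $\mu_1,\dots,\mu_n$ has a $b$-orthonormal basis $(P_i+V^i)/\sqrt{m_i}$, with $V^i=O_P(T^{-1/2})$. As the $m_i$ are equal,

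$$\widetilde S=\tfrac12T\sum_i(a-b)(P_i+V^i).$$

Write $\overline R=R+y_T/\sqrt T$. For $U=P_i+V^i$ and $j\ne i$, the $(i,j)$ block of $U\overline R_q-\overline R_qU^\dagger$ is

$$T^{-1/2}(y_{T,q})_{ij}+V^i_{ij}R_{q,j}-R_{q,i}(V^i_{ji})^\dagger+O_P(1/T).$$

The two middle terms form the $(i,j)$ block of a tuple in the range of $\mathcal J$.

In (17), replace the outer factors by $R^{-1/2}$, at a relative cost $o_P(1)$, and keep only the blocks $(i,j)$ and $(j,i)$. Each ordered pair $(i,j)$ then contributes to $\widetilde S$, up to $o_P(1)$, at least half the squared distance from the corresponding part of $y_T$ to the range of $\mathcal J$. Over unordered pairs, these squared distances sum to $g(y_T)$. By (14),

$$\widetilde S\ge g(y_T)-o_P(1)=\widehat S-o_P(1).$$

Together with (18), this proves Theorem 3. $\square$

## F. REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

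[2] D. Lahat, J.-F. Cardoso, and H. Messer, "Second-order multidimensional ICA: Performance analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 9, 2012.

[3] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, 2001.

[4] Y. Cai and C. Liu, "An algebraic approach to nonorthogonal general joint block diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017, arXiv:1607.00716.

[5] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," arXiv:2011.01111, 2020.

[6] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "Separation is a Riesz energy: How many environments does ICA need?," arXiv:2611.06228, 2026.

[7] B. N. Flury, "Common principal components in $k$ groups," *J. Amer. Statist. Assoc.*, vol. 79, 1984.

[8] Y. Xu, M.-C. Düker, and D. S. Matteson, "Testing simultaneous diagonalizability," arXiv:2101.07776, 2021.

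[9] M. Drton, "Likelihood ratio tests and singularities," *Ann. Statist.*, vol. 37, no. 2, 2009.

[10] J. R. Schott, "Optimal bounds for the distributions of some test criteria for tests of dimensionality," *Biometrika*, vol. 71, 1984.

[11] P. Guggenberger, F. Kleibergen, S. Mavroeidis, and L. Chen, "On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression," *Econometrica*, vol. 80, no. 6, 2012.

[12] M. Bordemann, J. Choe, and J. Hoppe, "The minimality of determinantal varieties," *J. Reine Angew. Math.*, vol. 773, 2021.

[13] E. Heintze and H. Karcher, "A general comparison theorem with applications to volume estimates for submanifolds," *Ann. Sci. École Norm. Sup.*, vol. 11, 1978.

[14] J. Thompson, "Brownian motion and the distance to a submanifold," *Potential Anal.*, vol. 45, 2016.

[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

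[16] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[18] E. Rio, "Upper bounds for minimal distances in the central limit theorem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, no. 3, 2009.
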